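\documentclass{article}

\usepackage[lined,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{{\sf M}}
\newcommand{\Ch}{{\sf C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Constant in the Equivalence Between\\ Chebyshev and Monomial Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giorgi proved that the multiplication of real polynomials in Chebyshev basis and in monomial basis reduce to each other in linear time, with constant two in both directions. We lower both constants to $3/2$, where the constant is the total size of the operands passed to the other problem divided by the size of the input. For polynomials with $n$ coefficients, a monomial product needs one Chebyshev product of two operands of size about $3n/2$, and a Chebyshev product needs one unbalanced monomial product, of sizes $n$ and $2n-1$. We then prove that $3/2$ is optimal in both directions among real bilinear reductions with bounded coefficients. This holds for any number of calls of any sizes, and even if $o(n\log n)$ additional operations are allowed.
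\end{abstract}

\section{Introduction}

Numerical approximation favors polynomials written in Chebyshev basis, while most fast multiplication algorithms are written for the monomial basis. It is thus natural to ask how much is lost when a multiplication routine for one basis is used as a black box for the other.

Several methods work directly in Chebyshev basis. Baszenski and Tasche \cite{BT} use discrete cosine transforms (DCT). Lima, Panario and Wang \cite{LPW}, and later Akleylek, Cenk and \"Ozbudak \cite{ACO}, lower the operation counts in small degree. A black box reduction follows from the fast basis conversions of Bostan, Salvy and Schost \cite{BSS}, but each conversion uses further products. Giorgi \cite{Giorgi} avoided conversions. He showed that a product in either basis can be obtained from two products of the same size in the other basis and $O(n)$ operations \cite[Theorem 6.1]{Giorgi}. The scheme with two products is still in use (see for instance \cite{MCVF}). We know of no smaller constant for a black box reduction in either direction, and of no lower bound.

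In this work, we charge each call by the sum of the sizes of its operands. The reductions of \cite{Giorgi} then cost $4n$, for an input of size $2n$. We give a reduction of cost $3n+O(1)$ in each direction, with a single call. We also prove that $(3-o(1))n$ is necessary in each direction, for real bilinear reductions with bounded coefficients and $o(n\log n)$ additional operations. This class contains the reductions of \cite{Giorgi} and ours, and the best constant in it is therefore exactly $3/2$ (Theorem \ref{thm:main}). The reductions are elementary, and most of the paper is devoted to the lower bounds.

Our call in monomial basis has operands of different sizes. For routines which only accept equal sizes, we show that a product of size $n$ in either basis follows from one product of size $n$ in the other basis and one Chebyshev product of size $n/2$. This gives the factor $3/2$ again from a Chebyshev routine. From a monomial routine, it gives the factor $3/2$ in running time with Karatsuba's method and $4/3$ with the schoolbook method, but no gain in the leading term with a quasi-linear method.

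{\it Organization of the paper}. Section \ref{sec:model} fixes the notation and the model. Sections \ref{sec:toche} and \ref{sec:tomon} describe the reductions and compare them with earlier ones. The lower bounds are proved in Section \ref{sec:lower}, and the equivalence theorem is deduced in Section \ref{sec:equiv}.

\section{Polynomial Multiplication and Reductions}\label{sec:model}

The \emph{size} of a polynomial is its number of coefficients. A product of polynomials of sizes $p$ and $q$ has \emph{length} $p+q$. As in \cite{Giorgi}, $M_{mon}$ and $M_{che}$ are the problems of multiplying two real polynomials of size $n$ in monomial and in Chebyshev basis. We write $\M(n)$ and $\Ch(n)$ for their costs, and $\M(p,q)$ for the cost of a monomial product of sizes $p$ and $q$. Logarithms are in base two.

\subsection{Chebyshev Basis}

For $x=(z+z^{-1})/2$ one has $2T_k(x)=z^k+z^{-k}$. Hence
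\[
a(x)=\frac{a_0}{2}+\sum_{k=1}^{n-1}a_kT_k(x)\quad\mbox{satisfies}\quad 2a(x)=A(z)=\sum_{|k|<n}a_{|k|}z^k .
\]
Let $\Sy_n$ be the space of these symmetric Laurent polynomials. The coefficients of $AB$ are twice the Chebyshev coefficients of $ab$. Up to this scaling, which takes $O(n)$ operations, $M_{che}$ is the multiplication of two elements of $\Sy_n$, and we use it in this form.

\subsection{The Constant of a Reduction}

A \emph{linear circuit} is a sequence of gates, each computing $\lambda u+\lambda'v$ from inputs or earlier results $u,v$, with real constants $\lambda,\lambda'$.

\begin{definition}\label{def:red}
A \emph{bilinear reduction} from one problem to the other consists, for each $n$, of three linear circuits. The first computes polynomials $f_j$ and scalars $\alpha_i$ from the input $a$. The second computes polynomials $g_j$ and scalars $\beta_i$ from $b$. The third computes $ab$ from the scalar products $\alpha_i\beta_i$ and from the products $f_jg_j$, which are taken in the other basis and are named \emph{calls}.

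The \emph{overhead} is the number of gates plus the number of scalar products. If $L(n)$ is the sum of the lengths of the calls, the \emph{constant} of the reduction is $\limsup L(n)/2n$. The reduction has \emph{bounded coefficients} if all $|\lambda|,|\lambda'|$ are at most some $\kappa\ge1$ independent of $n$.
\end{definition}

A reduction making $c$ calls on operands of size $n$ has constant $c$, in agreement with \cite{Giorgi}. If a product of length $\ell$ costs $(\gamma+o(1))\,\ell\log\ell$, the constant is also the ratio of running times, for reductions with a bounded number of calls and linear overhead.

\section{Reduction To Chebyshev Basis Case}\label{sec:toche}

We may assume that $n=2m$ is even, by adding a zero coefficient if needed.

\subsection{Splitting into Symmetric Parts}

After multiplication by a power of $z$, a polynomial of size $n$ in monomial basis reads $a=\sum_{k=-m+1}^{m}a_kz^k$. We look for $P,Q\in\Sy_m$ with $a=P+zQ$. The coefficients of $z^{k+1}$ and $z^{-k}$ give the equations
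\begin{equation}\label{eq:split}
Q_k=a_{k+1}-P_{k+1},\qquad P_k=a_{-k}-Q_{k+1}\qquad (k=m-1,\dots,0),
\end{equation}
where $P_m=Q_m=0$. So $P$ and $Q$ exist, are unique, and cost at most $n$ subtractions. A related splitting with running sums is used by Cooley, Lewis and Welch \cite{CLW} to compute cosine transforms. If $b=P'+zQ'$, then
\begin{equation}\label{eq:abc}
ab=c_0+zc_1+z^2c_2,\qquad c_0=PP',\quad c_1=PQ'+QP',\quad c_2=QQ',
\end{equation}
with $c_0,c_1,c_2\in\Sy_{n-1}$.

\subsection{Using One Call}

We obtain the three $c_i$ together by a symmetric form of Kronecker substitution. Let $t$ be a new variable, let $y=t+t^{-1}$, and put
\begin{equation}\label{eq:pack}
A=P(t^3)+y\,Q(t^3),\qquad B=P'(t^3)+y\,Q'(t^3).
\end{equation}
Both lie in $\Sy_{3m-1}$. They need no arithmetic, since $A$ has coefficient $P_k$ at $t^{3k}$ and $Q_k$ at $t^{3k\pm1}$. Their product is
\[
h=c_0(t^3)+(t+t^{-1})\,c_1(t^3)+(t^2+2+t^{-2})\,c_2(t^3).
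\]
Writing $c_{i,k}$ for the coefficient of $z^k$ in $c_i$, we get
\begin{equation}\label{eq:unpack}
h_{3k}=c_{0,k}+2c_{2,k},\qquad h_{3k+1}=c_{1,k}+c_{2,k+1},\qquad h_{3k+2}=c_{2,k}+c_{1,k+1}.
\end{equation}
The terms overlap, but they can be removed one after the other, as in Harvey's reciprocal Kronecker substitution \cite{Harvey}. This yields Algorithm {\tt PM-Monomial}.

\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt PM-Monomial}}
\Input{$a,b$ of even size $n$ in monomial basis.}
\Output{$ab$ in monomial basis.}
\Begin{
compute $P,Q,P',Q'$ by (\ref{eq:split}) and form $A,B$ by (\ref{eq:pack})\;
$h:=AB$, by one product in Chebyshev basis\;
$c_{1,n-1}:=0$, \ $c_{2,n-1}:=0$\;
\For{$k=n-2$ {\bf down to} $0$}{
$c_{2,k}:=h_{3k+2}-c_{1,k+1}$, \ $c_{1,k}:=h_{3k+1}-c_{2,k+1}$, \ $c_{0,k}:=h_{3k}-2c_{2,k}$}
return $c_0+zc_1+z^2c_2$
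}
\end{algorithm}

\subsection{Complexity Analysis}

Correctness follows from (\ref{eq:abc}) and (\ref{eq:unpack}). The only call has length $3n-2$. The other steps take $O(n)$ gates with constants of modulus at most two. In particular,
\[
\M(n)\le\Ch(3n/2-1)+O(n).
\]

\section{Reduction To Monomial Basis Case}\label{sec:tomon}

\subsection{Using One Call}\label{sec:onemon}

The two products in Giorgi's algorithm share an operand, and they can simply be merged. For $A,B\in\Sy_n$, put $A^+=a_0/2+\sum_{k=1}^{n-1}a_kz^k$ and $h=A^+B$. Since $A(z)=A^+(z)+A^+(z^{-1})$ and $B(z)=B(z^{-1})$, we have
\[
AB=h(z)+h(z^{-1}).
\]
Up to a shift, $h$ is a monomial product of sizes $n$ and $2n-1$. This is one call of length $3n-1$, and $\Ch(n)\le\M(n,2n-1)+O(n)$.

\subsection{Operands of Equal Sizes}

For $P,Q\in\Sy_m$, let
\[
\phi(P,Q)=P+zQ,\qquad \psi(P,Q)=P(t^2)+y\,Q(t^2).
\]
By (\ref{eq:split}), $\phi$ is a bijection onto the shifted polynomials of size $n=2m$. The coefficients of $\psi(P,Q)$ at $t^{2k}$ and $t^{2k+1}$ are $P_k$ and $Q_k+Q_{k+1}$, so $\psi$ is a bijection onto $\Sy_n$. Both maps and their inverses take linear time. With $s=z+z^{-1}$ we have $z^2=sz-1$ and $y^2=s(t^2)+2$. In the notation of (\ref{eq:abc}), this gives
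\begin{align*}
\phi(P,Q)\,\phi(P',Q')&=\phi(c_0-c_2,\ c_1+sc_2),\\
\psi(P,Q)\,\psi(P',Q')&=\psi(c_0+(s+2)c_2,\ c_1).
\end{align*}
Once $c_2=QQ'$ is known, either product yields $c_0$ and $c_1$, hence the other product, in linear time. We have proved the following.

\begin{prop}\label{prop:balanced}
For even $n$,
\[
\M(n)\le\Ch(n)+\Ch(n/2)+O(n)\quad\mbox{and}\quad \Ch(n)\le\M(n)+\Ch(n/2)+O(n).
\]
\end{prop}

If $\Ch(n)/n$ is nondecreasing, the first bound is at most $\frac32\Ch(n)+O(n)$. If $n$ is a power of two, iterating the second gives
\begin{equation}\label{eq:geom}
\Ch(n)\le\M(n)+\M(n/2)+\dots+\M(1)+O(n).
\end{equation}

\subsection{The Case of the DFT}\label{sec:dft}

Multiplication by DFT really computes a cyclic convolution, which is a stronger tool than the calls of Definition \ref{def:red}. Let $N=2n$ and let $e_k$ be the coefficients of $AB$. The remainder $r$ of $AB$ modulo $z^N-2$ has $r_0=e_0$ and $r_k=e_k+\frac12e_{N-k}$ for $0<k<N$, whence $e_k=\frac43(r_k-\frac12r_{N-k})$. The substitution $z=2^{1/N}t$ turns the computation of $r$ into one cyclic convolution of length $N$. Thus three real DFTs on $2n$ points suffice, where \cite{Giorgi} uses four. This amounts to interpolation on an ellipse, an idea found in Geddes \cite{Geddes}.

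\subsection{Comparison With Earlier Reductions}

Table \ref{tab:cmp} uses the costs of monomial multiplication tabulated in \cite{Giorgi}. It compares reductions and is not a list of records. The direct quadratic method needs only $2.5n^2$ operations, and the DCT method already has leading term $12n\log n$.

\begin{table}[!ht]
\centering
\caption{Leading terms of the cost of the reductions}\label{tab:cmp}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l||c|c|}
\hline
\bf Problem & \bf Routine called & \bf Giorgi \cite{Giorgi} & \bf This paper\\
\hline
$M_{mon}$ & any, total length of the calls & $4n$ & $3n$\\
$M_{che}$ & any, total length of the calls & $4n$ & $3n$\\
\hline
$M_{mon}$ & any, by Proposition \ref{prop:balanced} & $2\Ch(n)$ & $\Ch(n)+\Ch(n/2)$\\
$M_{che}$ & schoolbook, by (\ref{eq:geom}) & $4n^2$ & $\frac83n^2$\\
$M_{che}$ & Karatsuba, by (\ref{eq:geom}) & $16n^{\log3}$ & $12n^{\log3}$\\
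$M_{che}$ & split-radix DFT, by Section \ref{sec:dft} & $16n\log n$ & $12n\log n$\\
\hline
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lower}

On the unit circle, a real symmetric Laurent polynomial takes real values, while a real polynomial takes complex values in conjugate pairs. A reduction must therefore simulate real multiplications by complex ones, or conversely. Both simulations are wasteful in exact algebra: see Alder and Strassen \cite{AS} for one direction, and Biaggi, Draisma and Eggleston \cite{BDE} for the other. Those results do not apply here, because $M_{mon}$ and $M_{che}$ are the same bilinear map in different bases. We use instead the fact, exploited by Morgenstern \cite{Morgenstern}, Raz \cite{Raz}, and B\"urgisser and Lotz \cite{BL}, that a small circuit with bounded coefficients has few large singular values.

Throughout this section we fix a bilinear reduction with bounded coefficients and overhead $o(n\log n)$. We assume that
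\begin{equation}\label{eq:hyp}
L(n)\le(3-\gamma)n\quad\mbox{for some $\gamma>0$ and infinitely many $n$,}
\end{equation}
and derive a contradiction for each direction.

To avoid passing repeatedly to subsequences, we fix a nonprincipal ultrafilter on this set of $n$. All objects depend on $n$, and all limits, inequalities and symbols $o(\cdot)$, $O(\cdot)$ are understood along the ultrafilter. We write $x\preceq y$ for $x\le n^{o(1)}y$. Since $\log x/\log n$ has a limit in $[-\infty,\infty]$, every $x\ge0$ satisfies either $x\succeq1$, or $x\le n^{-c}$ for a constant $c>0$.

Vectors and matrices are complex, and a bar conjugates their entries. Polynomials are identified with their coefficient vectors. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For a subspace $X$, we denote by $\Pi_X$ its orthogonal projector and put $\delta(X)=\lim\dim X/n$. The rows of $A$ with indices in $S$ form the matrix $A_S$.

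\subsection{An Asymptotic Rank}

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, followed by zeros. We say that $A$ is \emph{tame} if $\sigma_k(A)\preceq1$ for some $k=o(n)$. We put
\[
\rho(A)=\sup\{\alpha>0:\ \sigma_{\lceil\alpha n\rceil}(A)\succeq1\},
\]
with $\sup\emptyset=0$. For example, $\rho(\Pi_X)=\delta(X)$. A tame matrix with $\rho=0$ is \emph{null}, and $A\equiv B$ means that $A-B$ is null. The next lemma shows that $\rho$ obeys the usual rules of a Sylvester rank function.

\begin{lem}\label{lem:rank}
Sums, products, conjugates, submatrices and $2\times2$ block matrices of tame matrices are tame. For tame $A,B,C$ of compatible formats:
\begin{enumerate}
\item[(a)] $\rho(AB)\le\min(\rho(A),\rho(B))$ and $\rho(A+B)\le\rho(A)+\rho(B)$.
\item[(b)] $\rho\left(\begin{smallmatrix}A&0\\C&B\end{smallmatrix}\right)\ge\rho(A)+\rho(B)$.
\item[(c)] If $A$ has $N=O(n)$ columns, then $\rho(A)+\rho(B)\le\rho(AB)+\lim N/n$.
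\item[(d)] If $A$ is diagonal, then $\rho(A\bar B)=\rho(AB)$.
\end{enumerate}
Moreover, a matrix $M$ is tame if $\|M\|_F^2\preceq n$. It is null if $\|M\|_F^2$ or $\|M\|_*$ is at most $n^{1-c}$ for a constant $c>0$.
\end{lem}

\begin{proof}
The first sentence and (a) follow from the inequalities $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$ and $\sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B)$ \cite[Theorem 3.3.16]{HJ}. For the product in (a), take one of the two indices to be $o(n)$. For the sum, use that $\sigma_{\lceil\alpha n\rceil}(A)\le n^{-c}$ for some $c>0$ when $\alpha>\rho(A)$.

For (b), a change of rank $o(n)$ lets us assume $\|C\|\preceq1$. Compress $A$ and $B$ to leading singular subspaces on which their singular values are $\succeq1$. The resulting square block triangular matrix has an inverse of norm $\preceq1$, and compression does not increase singular values.

For (c), apply (b) to the left side and (a) to the right side of
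\[
\begin{pmatrix}A&0\\ I_N&B\end{pmatrix}=\begin{pmatrix}A\\ I_N\end{pmatrix}\begin{pmatrix}I_N&B\end{pmatrix}-\begin{pmatrix}0&AB\\0&0\end{pmatrix}.
\]
For (d), the conjugate of $A\bar B$ is $\bar AB$, which is a unitary diagonal matrix times $AB$. The last claims follow from $k\sigma_k^2\le\|M\|_F^2$ and $k\sigma_k\le\|M\|_*$, with $k=\lceil n/\log n\rceil$ for the first and $k=\lceil n^{1-c/2}\rceil$ for the second.
\end{proof}

By (a), null matrices remain null when they are added, juxtaposed or multiplied by tame matrices, and $A\equiv B$ implies $\rho(A)=\rho(B)$. We use (a) without further mention.

\subsection{The Shape of a Reduction}

Let $\mu(f)$ be the matrix of multiplication by $f$, in the basis under consideration. In both bases its columns have norm $O(\|f\|)$. A call is \emph{long} if its length exceeds $\sqrt n$. There are at most $3\sqrt n$ long calls. From now on $j$ ranges over them, and $p_j,q_j$ are the sizes of their operands. The reduction is a bilinear identity, so it remains true for complex inputs. We write it as
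\begin{equation}\label{eq:form}
ab=W\big((U_ja\cdot V_jb)_j\big)+R(a,b)\qquad(a,b\in\C^n),
\end{equation}
where $R$ collects the other calls and the scalar products. Let $U$ and $V$ be obtained by stacking the $U_j$ and the $V_j$. The matrices $U,V,W$ are real.

\begin{lem}\label{lem:form}
The matrices $U,V,W$ are tame. There is a subspace $G=\bar G$ of $\C^n$, of codimension $o(n)$, with the following property. If $x\in G$ and $\|x\|\preceq1$, then $\|Ux\|,\|Vx\|\preceq1$, and $R(x,\cdot)$ and $R(\cdot,x)$ are null.
\end{lem}

We call such a vector $x$ \emph{admissible}.

\begin{proof}
Let $A$ be the matrix of one of the three circuits, with $g$ gates. Starting from the identity, each gate appends a row which combines two earlier rows. This multiplies the largest modulus of a minor by at most $2\kappa$, so the minors of $A$ are bounded by $(2\kappa)^g$ \cite{Morgenstern}. Since $A$ has $o(n\log n)$ rows and columns, it has $2^{o(n\log n)}$ minors. By the Cauchy--Binet formula, $\sigma_k(A)^{2k}$ is at most the sum of the squares of the minors of order $k$, as in \cite[Section 3]{BL}. Hence $\log\sigma_k(A)\le\tau/k$ for all $k$, with some $\tau=o(n\log n)$. The choice $k=\lceil\sqrt{\tau n/\log n}\,\rceil$ shows that $A$ is tame, and so are its submatrices.

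Each of the first two circuits thus has norm $\preceq1$ on a real subspace of codimension $o(n)$. Let $G$ be the complex span of the intersection of these two subspaces. For admissible $x$ we have $R(x,\cdot)=W'BV'$, where $W',V'$ are tame and $B$ is block diagonal. The blocks of $B$ are the multiplications by the operands computed from $x$, and each has at most $\sqrt n$ columns. So $\|B\|_F^2\preceq\sqrt n$, and $B$ is null. The same argument applies to $R(\cdot,x)$.
\end{proof}

We shall also evaluate Chebyshev products at real nodes. For a symmetric Laurent polynomial $A$, let $F_\ell A$ be $\ell^{-1/2}$ times the vector of its values at the $\ell$ roots of $z^{2\ell}+1$ in the upper half plane. The map $F_\ell$ is real. By the discrete Parseval identity, it has norm $O(1)$ on $\Sy_{2\ell}$, and its restriction to $\Sy_\ell$ has an inverse of norm $O(1)$. For any vector $x$, put $D(x)=\sqrt n\,\diag(x)$. This matrix is tame when $\|x\|\preceq1$, and
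\begin{equation}\label{eq:eval}
F_\ell(AB)=\sqrt{\ell/n}\;D(F_\ell A)\,F_\ell B.
\end{equation}

\subsection{Polynomials Concentrated on a Half Circle}

We give the unit circle total measure one, so that the norm of a polynomial in monomial basis is its $L^2$ norm. Let $\chi$ be the indicator function of the upper half circle, and let $\eta=n^{-1/4}$. The first two parts of the next lemma are a classical trace computation, in the manner of Landau \cite{Landau}.

\begin{lem}\label{lem:half}
For $1\le p\le3n$ there are spaces $H_p$ of complex polynomials of size $p$, in monomial basis, such that:
\begin{enumerate}
\item[(a)] $\dim H_p=p/2-O(n^{1/4}\log n)$ uniformly in $p$, and $H_p\perp\bar H_p$;
\item[(b)] $\|(1-\chi)u\|^2\le\eta\|u\|^2$ for $u\in H_p$;
\item[(c)] $\|\mu(u)\Pi_{\bar H_q}\|_*\le2\sqrt\eta\,(p+q)\|u\|$ for $u\in H_p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma$ be the $p\times p$ Toeplitz matrix of the Hermitian form $\|(1-\chi)u\|^2$. The Fourier coefficients $\gamma_k$ of $1-\chi$ satisfy $\gamma_0=\sum_k|\gamma_k|^2=1/2$ and $|\gamma_k|\le1/|k|$. Therefore
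\[
\tr(\Gamma-\Gamma^2)=\sum_k\min(|k|,p)\,|\gamma_k|^2=O(\log n).
\]
The eigenvalues of $\Gamma$ lie in $[0,1]$, so only $O(\eta^{-1}\log n)$ of them lie in $(\eta,1-\eta)$. Since $|\bar u(z)|=|u(\bar z)|$, we have $\bar\Gamma=I-\Gamma$. Conjugation thus exchanges the eigenspaces for $\lambda$ and $1-\lambda$. Taking for $H_p$ the sum of the eigenspaces with $\lambda\le\eta$ gives (a) and (b).

For (c), let $(y_i)$ be an orthonormal basis of $\bar H_q$ and let $K=\sum_i|y_i|^2$. Then $\int K\le q$ and $\int\chi K\le\eta q$. Put $\ell=p+q$. Evaluation at any rotation of the $\ell$-th roots of unity, scaled by $\ell^{-1/2}$, is an isometry on polynomials of size $\ell$. In these coordinates, the row of $\mu(u)\Pi_{\bar H_q}$ at a point $z$ has norm $\ell^{-1/2}|u(z)|\sqrt{K(z)}$. The norm $\|\cdot\|_*$ is at most the sum of the norms of the rows. Averaging over the rotation, and applying Cauchy--Schwarz on each half circle, we bound it by
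\[
\sqrt\ell\int|u|\sqrt K\le\sqrt\ell\,\big(\|u\|\sqrt{\eta q}+\sqrt\eta\,\|u\|\sqrt q\big)\le2\sqrt\eta\,\ell\,\|u\|.\qedhere
\]
\end{proof}

\subsection{Calls in Monomial Basis}

We will find two spaces of inputs whose products nearly vanish, so that they occupy essentially disjoint sets of nodes. Each space occupies the same nodes as its conjugate, which doubles the number of nodes it needs. We first select a vector which occupies all the nodes of a given space.

\begin{lem}\label{lem:generic}
Every subspace $X$ of $\C^n$ contains a vector $x$ with $\|x\|\le2$ and $\rho(D(x))\ge\rho([\Pi_X\ \ \bar\Pi_X])$.
\end{lem}

\begin{proof}
Take $x=n^{-1/2}\Pi_Xg$, with $g$ a standard complex Gaussian vector. Let $\lambda_i$ be the norm of row $i$ of $\Pi_X$. Then $\sqrt n\,x_i$ is a complex Gaussian of variance $\lambda_i^2$, so $\sqrt n\,|x_i|<\lambda_i/\log n$ has probability at most $1/\log^2n$. The mean of $\|x\|^2$ is at most one. By Markov's inequality, some outcome has $\|x\|\le2$ and at most $2n/\log^2n$ such indices.

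Let $\alpha>\rho(D(x))$. For some $c>0$, all but $\alpha n+o(n)$ indices then satisfy $\lambda_i\le n^{-c}\log n$. The corresponding rows of $[\Pi_X\ \ \bar\Pi_X]$ form a null matrix, by their Frobenius norm. Hence $\rho([\Pi_X\ \ \bar\Pi_X])\le\alpha$.
\end{proof}

\begin{prop}\label{prop:lowmon}
Assumption (\ref{eq:hyp}) is impossible for a reduction from $M_{che}$ to $M_{mon}$.
\end{prop}

\begin{proof}
Apply $F_n$ to (\ref{eq:form}) and take $x=F_na$, $y=F_nb$ as new variables. We absorb $F_n$ and its inverse into $U,V,W,R,G$, which preserves Lemma \ref{lem:form}. By (\ref{eq:eval}), the left side becomes $D(x)y$. So, for admissible $x$,
\begin{equation}\label{eq:mon}
D(x)\equiv W\,B(x)\,V,
\end{equation}
where $B(x)$ is block diagonal with blocks $\mu(U_jx)$. It is tame because $\|B(x)\|_F^2\le3n\|Ux\|^2$. Lemma \ref{lem:generic} applied to $G$ gives an admissible $x$ with $\rho(D(x))=1$. Hence $\rho(V)=1$, and $\rho(U)=1$ by symmetry.

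Define
\[
X=\{x\in G:\ U_jx\in H_{p_j}\mbox{ for all }j\},\qquad
Y=\{y\in G:\ V_jy\in H_{q_j}\mbox{ for all }j\}.
\]
Over the $O(\sqrt n)$ long calls, the error terms of Lemma \ref{lem:half}(a) add up to $o(n)$. Thus $\dim X\ge n-\frac12\sum p_j-o(n)$ and $\dim Y\ge n-\frac12\sum q_j-o(n)$, so that
\begin{equation}\label{eq:dims}
2\delta(X)+2\delta(Y)\ge4-\lim L(n)/n\ge1+\gamma.
\end{equation}

Lemma \ref{lem:rank}(c) gives $\rho(U\Pi_X)\ge\delta(X)$. As $U$ is real, $U\bar\Pi_X$ is the conjugate of $U\Pi_X$. These two matrices have orthogonal ranges, since $H_p\perp\bar H_p$. The singular values of $[U\Pi_X\ \ U\bar\Pi_X]$ are therefore those of $U\Pi_X$, each taken twice. It follows that
\[
\rho([\Pi_X\ \ \bar\Pi_X])\ge2\delta(X),\quad\mbox{and likewise}\quad\rho([\Pi_Y\ \ \bar\Pi_Y])\ge2\delta(Y).
\]

Choose $x\in X$ by Lemma \ref{lem:generic}, so that $\rho(D(x))\ge2\delta(X)$. Each $V_j$ maps $\bar Y$ into $\bar H_{q_j}$. Thus $B(x)V\bar\Pi_Y=B'V\bar\Pi_Y$, where $B'$ has blocks $\mu(U_jx)\Pi_{\bar H_{q_j}}$. By Lemma \ref{lem:half}(c), $\|B'\|_*\le6n^{7/8}\|Ux\|$, so $B'$ is null. By (\ref{eq:mon}), $D(x)\bar\Pi_Y$ is null, and by Lemma \ref{lem:rank}(d) so is $D(x)\Pi_Y$. Lemma \ref{lem:rank}(c), applied to $D(x)$ and $[\Pi_Y\ \ \bar\Pi_Y]$, now gives $2\delta(X)+2\delta(Y)\le1$. This contradicts (\ref{eq:dims}).
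\end{proof}

\subsection{Calls in Chebyshev Basis}

Here the outputs of the calls must hold the $2n$ dimensions of the result. We will show that they hold $n$ more dimensions, which the last circuit discards. These come from multiplying a polynomial concentrated on one half circle by a polynomial concentrated on the other. To count them, we choose an input on which many intermediate values vanish, as in the substitution method \cite{AS}. Two lemmas ensure that this input is neither too large nor too small.

Fix a constant $0<\eps<1/6$ and put $m=\lceil\eps n\rceil$.

\begin{lem}\label{lem:zeros}
Let $N\le3n$, let $E\subseteq\C^N$ be a subspace of dimension $d\ge m$, and let $v\in\C^N$. There are a set $S$ of $d-m$ indices and a vector $v'\in v+E$ vanishing on $S$, with $\|v'\|=O(\|v\|)$, such that $(\Pi_E)_S$ has no zero row and $\rho((\Pi_E)_S)=\lim|S|/n$.
\end{lem}

\begin{proof}
We choose the indices one at a time. After $t$ steps, let $E_t$ be the space of vectors of $E$ which vanish at the chosen indices. We maintain $\dim E_t=d-t$, and a vector $v_t\in v+E$ which vanishes at these indices and is orthogonal to $E_t$. We start with $v_0=v-\Pi_Ev$.

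For $t<d-m$, let $\lambda_i=\|\Pi_{E_t}e_i\|^2$, where $(e_i)$ is the standard basis. The $\lambda_i$ add up to $d-t>m$, so those with $\lambda_i\ge m/2N$ add up to more than $m/2$. One of the latter therefore satisfies $|v_t(i)|^2/\lambda_i\le2\|v_t\|^2/m$. We choose this $i$ and put
\[
v_{t+1}=v_t-\frac{v_t(i)}{\lambda_i}\,\Pi_{E_t}e_i .
\]
This vector vanishes at $i$ and at the earlier indices. The space $E_{t+1}$ is the orthogonal complement of $\Pi_{E_t}e_i$ in $E_t$, so $v_{t+1}\perp E_{t+1}$. Also $\|v_{t+1}\|^2\le(1+2/m)\|v_t\|^2$. The last vector $v'$ thus has $\|v'\|^2\le e^{6/\eps}\|v\|^2$.

The chosen vectors $\Pi_{E_t}e_i$ are the Gram--Schmidt orthogonalization of the $\Pi_Ee_i$, $i\in S$. Hence the product of the $|S|$ squared singular values of $(\Pi_E)_S$ is at least $(m/2N)^{N}=2^{-O(n)}$. All of these singular values are at most one, so only $o(n)$ are below $1/\log n$.
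\end{proof}

\begin{lem}\label{lem:mahler}
Let $f$ be a polynomial of size $n$ in monomial basis with $\|f\|\preceq1$. Suppose that $|f(\zeta)|\ge1/2$ for all but $o(n)$ of the $m$-th roots of unity $\zeta$. Then there is $\tau\succeq1$ such that $|f|\ge\tau$ on the unit circle outside a set of measure $o(1)$.
\end{lem}

\begin{proof}
Choose $\theta\in[0,1/n]$ such that $g=f+\theta$ has $|g(\zeta)|\ge1/(4n^2)$ for every $\zeta$. This is possible because each $\zeta$ excludes an interval of length at most $1/(2n^2)$. Then $\sum_\zeta\log|g(\zeta)|\ge-o(n\log n)$. Writing $g=c\prod_i(z-\alpha_i)$, we have
\[
\prod_\zeta|g(\zeta)|=|c|^m\prod_i|\alpha_i^m-1|\le2^n\Big(|c|\prod_i\max(1,|\alpha_i|)\Big)^m .
\]
By Jensen's formula, the logarithm of the last parenthesis is $\int\log|g|$. Therefore $\int\log|g|\ge-o(\log n)$. On the other hand, $\int\log(1+|g|)\le\log(1+\|g\|)=o(\log n)$ by concavity. So the negative part of $\log|g|$ has integral at most $\beta^2\log n$, for some positive $\beta=o(1)$. By Markov's inequality, $|g|\ge n^{-\beta}$ outside a set of measure at most $\beta$. Take $\tau=n^{-\beta}-1/n$.
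\end{proof}

\begin{prop}\label{prop:lowche}
Assumption (\ref{eq:hyp}) is impossible for a reduction from $M_{mon}$ to $M_{che}$.
\end{prop}

\begin{proof}
Rewrite each long call by (\ref{eq:eval}) with $\ell=p_j+q_j$. We absorb the real maps $F_\ell$ and $\sqrt{\ell/n}\,F_\ell^{-1}$, of norm $O(1)$, into $U,V,W$. Lemma \ref{lem:form} is preserved, $U$ and $V$ now have $N\le L(n)$ rows, and $W$ has $N$ columns. Identity (\ref{eq:form}) becomes
\[
ab-R(a,b)=W\,D(Ua)\,Vb=W\,D(Vb)\,Ua .
\]
Fixing either operand, we get for every admissible $a$
\begin{equation}\label{eq:che}
\mu(a)\equiv W\,D(Ua)\,V\equiv W\,D(Va)\,U .
\end{equation}

\smallskip
{\it Step 1: $\rho(W)\ge2-2\eps$.} The squared distances from $1,z,\dots,z^{n-1}$ to $G$ add up to the codimension of $G$, which is $o(n)$. So there are exponents $k<\eps n$ and $(1-\eps)n\le k'<n$, and vectors $a,a'\in G$ at distance $o(1)$ from $z^k,z^{k'}$. The matrix $[\mu(z^k)\ \ \mu(z^{k'})]$ has $z^k,\dots,z^{k'+n-1}$ among its columns, so at least $(2-2\eps)n$ of its singular values are $\ge1$. Its difference with $[\mu(a)\ \ \mu(a')]$ has squared Frobenius norm $o(n)$, hence only $o(n)$ singular values above $1/2$. Thus $\rho([\mu(a)\ \ \mu(a')])\ge2-2\eps$, and (\ref{eq:che}) gives the claim.

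\smallskip
{\it Step 2: inputs which fill the upper half circle.} Let $X=H_n\cap G$ and $\Pi=\Pi_X$, so that $\delta(X)=1/2$. With $\Gamma$ as in the proof of Lemma \ref{lem:half},
\[
\sum_{k=0}^{n-1}\|\Pi z^k-\chi z^k\|^2=\dim X+\frac n2-2\tr\big(\Pi(I-\Gamma)\big)\le\frac n2-(1-2\eta)\dim X=o(n).
\]
So for some $k$ the admissible vector $w=\Pi z^k$ has $\|w-\chi z^k\|=o(1)$. Reflection in the real axis gives $\|\bar w-(1-\chi)z^k\|=o(1)$. Hence $r=w+\bar w-z^k$ has norm $o(1)$.

Let $X_0$ be the space of multiples of $z^m-1$ in $X$, so that $\delta(X_0)\ge1/2-\eps$. We claim that
\begin{equation}\label{eq:fill}
\rho\big(\mu(w+h)\Pi_Z\big)\ge\delta(Z)\quad\mbox{for all admissible $h\in X_0$ and all subspaces $Z\subseteq X$.}
\end{equation}
Indeed, $f=w+h+\bar w$ agrees with $z^k+r$ at the $m$-th roots of unity, and
\[
\frac1m\sum_\zeta|r(\zeta)|^2=\|r\bmod(z^m-1)\|^2\le\lceil n/m\rceil\,\|r\|^2=o(1).
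\]
Lemma \ref{lem:mahler} therefore applies to $f$ and provides $\tau\succeq1$. Since $\|\chi\bar w\|^2\le\eta$, we have $|\bar w|\le n^{-1/16}$ on the upper half circle outside a set of measure $o(1)$. So $|w+h|\ge\tau/2$ outside a set $\Omega$, which is the union of the lower half circle and of a set of measure $o(1)$.

An orthonormal basis $(y_i)$ of $Z$ satisfies $\sum_i|y_i|^2\le n$ on the circle. With Lemma \ref{lem:half}(b), this gives $\sum_i\|1_\Omega y_i\|^2\le\eta n+o(n)=o(n)$. Hence $\|1_\Omega y\|\le\|y\|/2$ on a subspace of codimension $o(n)$ in $Z$. On that subspace $\|(w+h)y\|\ge\tau\|y\|/4$, which proves (\ref{eq:fill}).

\smallskip
{\it Step 3: an input with many zeros.} Write $D(Vw)=\Theta\Delta$ with diagonal factors, where $\Delta_{ii}=\min(1,|D(Vw)_{ii}|)$ and $|\Theta_{ii}|=\max(1,|D(Vw)_{ii}|)$. Then $\Theta$ is tame, and $\|\Delta\|,\|\Theta^{-1}\|\le1$. By (\ref{eq:che}), and by (\ref{eq:fill}) with $h=0$,
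\[
\rho(\Delta U\Pi_{X_0})\ge\rho\big(D(Vw)U\Pi_{X_0}\big)\ge\rho\big(\mu(w)\Pi_{X_0}\big)\ge1/2-\eps .
\]
So $X_0$ has a subspace $X_1$ of dimension $\lceil(1/2-2\eps)n\rceil$ which $\Delta U$ maps bijectively onto a space $E$, with an inverse $J:E\to X_1$ of norm $\preceq1$.

Apply Lemma \ref{lem:zeros} to $E$ and $v=\Delta Uw$. It gives $S$ and $v'$, with $\lim|S|/n=1/2-3\eps$. The vector $h=J(v'-v)$ lies in $X_0$ and is admissible. Put $u=w+h$, so that $\Delta Uu=v'$. For $i\in S$, row $i$ of $\Pi_E$ is nonzero, which forces $\Delta_{ii}\ne0$. Hence $Uu$ vanishes on $S$.

Since $V$ is real, $D(V\bar w)=\bar\Theta\Delta$. Thus $\Pi_E=\bar\Theta^{-1}\,D(V\bar w)U\Pi\;J\,\Pi_E$. As $\bar\Theta^{-1}$ is diagonal, we may keep only the rows in $S$, and we obtain
\begin{equation}\label{eq:rows}
\rho\big((D(V\bar w)U\Pi)_S\big)\ge\rho((\Pi_E)_S)=1/2-3\eps .
\end{equation}

\smallskip
{\it Step 4: the discarded dimensions.} Consider the tame matrix
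\[
\Phi=\big[\,D(V\bar w)\,U\,\Pi\quad D(Uu)\,V\,\bar\Pi\,\big].
\]
By (\ref{eq:che}), $W\Phi\equiv[\mu(\bar w)\Pi\ \ \mu(u)\bar\Pi]$. Both $w$ and $u$ lie in $H_n$, so this matrix is null by Lemma \ref{lem:half}(c) and its conjugate. Next, Lemma \ref{lem:rank}(d), (\ref{eq:che}) and (\ref{eq:fill}) give
\[
\rho\big(D(Uu)V\bar\Pi\big)=\rho\big(D(Uu)V\Pi\big)\ge\rho\big(\mu(u)\Pi\big)\ge1/2 .
\]
This second block of $\Phi$ is zero on the rows in $S$. By (\ref{eq:rows}) and Lemma \ref{lem:rank}(b), $\rho(\Phi)\ge1-3\eps$. Finally, Lemma \ref{lem:rank}(c) yields
\[
3-\gamma\ge\lim N/n\ge\rho(W)+\rho(\Phi)\ge3-5\eps ,
\]
which is false for $\eps<\gamma/5$.
\end{proof}

\section{The Equivalence of the Two Problems}\label{sec:equiv}

We can now state the improved form of \cite[Theorem 6.1]{Giorgi}, with constants measured as in Definition~\ref{def:red}.

\begin{thm}\label{thm:main}
Over $\R$, the following holds in both directions between $M_{mon}$ and $M_{che}$.
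\begin{enumerate}
\item[(i)] There is a bilinear reduction of constant $3/2$, with bounded coefficients, overhead $O(n)$ and a single call. The operands of this call have equal sizes $3\lceil n/2\rceil-1$ when it is in Chebyshev basis, and sizes $n$ and $2n-1$ when it is in monomial basis.
\item[(ii)] Every bilinear reduction with bounded coefficients and overhead $o(n\log n)$ makes calls of total length at least $(3-o(1))n$. Its constant is therefore at least $3/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is given by Algorithm {\tt PM-Monomial} and by Section \ref{sec:onemon}. A reduction violating (ii) would satisfy (\ref{eq:hyp}), which Propositions \ref{prop:lowmon} and \ref{prop:lowche} exclude.
\end{proof}

\begin{remark}
The overhead in (ii) cannot be raised to $O(n\log n)$, since the FFT then computes either product with bounded coefficients and no call. Nor can the bound on the coefficients be removed without proving a superlinear lower bound for unrestricted polynomial multiplication, even if the overhead is limited to $O(n)$. We note that a Fourier transform in $o(n\log n)$ operations with unrestricted coefficients has recently been announced \cite{OpenAI}.
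\end{remark}

\section{Conclusion}

Measured by the total length of the calls, the constant of the equivalence between Chebyshev and monomial multiplication drops from two to $3/2$ in both directions. No real bilinear reduction with bounded coefficients and overhead $o(n\log n)$ does better.

Some questions remain. If every monomial call must have operands of equal sizes, the calls in (\ref{eq:geom}) still have total length about $4n$, and we only know that the best constant in our model lies between $3/2$ and $2$. Our lower bounds use that the circuits are real, so they leave open the case of complex constants. Finally, we have not implemented the reductions. Those of Section \ref{sec:toche} and Proposition \ref{prop:balanced} involve running sums, whose rounding errors should be analyzed before any use in floating point arithmetic.

\end{document}
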